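\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sect}[2]{\bigskip\noindent #1.\ \ \underline{#2}.\par\nopagebreak\medskip}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\large THE OPTIMAL FILTERING OF JUMP AND DIFFUSION

\medskip
PROCESSES IN NEARLY WHITE NOISE}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

The starting point of this note is Zakai \cite{Z}, where a filter computed for white noise is turned into a device that will be fed with physical, wide-band noise. We ask whether such a device is nearly optimal for that noise, and what is optimal when it is not. For Gaussian noise with a monotone spectrum we find the limit of the true optimal filter, under a finiteness condition and outside one borderline case. The limit can use two observations that the white-noise model lacks: the jumps above a sharp threshold, and a noisy record of the quadratic variation. Earlier work is discussed in Section IX.

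\sect{I}{Statement of the problem and of the results}

Let $r_n=x+N_n$ be observed on $[0,T]$. The noise $N_n$ is a centered stationary Gaussian generalized process, independent of the signal $x$, with $E\,N_n(\phi)^2=\frac1{2\pi}\int|\hat\phi|^2S_n\,d\omega$. We assume throughout:
\begin{itemize}
\item[(N)] $S_n$ is even and nonincreasing on $[0,\infty)$, $0<S_n\le\beta^2$, and $S_n(\omega)\to\beta^2$ for every $\omega$.
\end{itemize}
Thus $N_n$ tends to white noise. Put $g_n=1/S_n-1/\beta^2$ and
\begin{equation}\label{def}
\begin{gathered}
f_n(\omega)=\frac{g_n(\omega)}{\omega^2}\,1_{\{|\omega|\ge1\}},\qquad
V_n(\Omega)=\frac1\pi\int_1^\Omega f_n\,d\omega,\\
\kappa_n=\sup_{\Omega\ge e}\frac{V_n(\Omega)}{2\log\Omega},\qquad
\lambda_n=\frac1{2\pi}\int_1^\infty f_n^2\,d\omega .
\end{gathered}
\end{equation}
The indices $\kappa_n$ and $\lambda_n$ may be infinite.

The signal is defined on a space with a filtration $(\mathcal F_t)$ and has the form
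\begin{equation}\label{sig}
x(t)=x(0)+\int_0^tb(s)\,ds+M(t)+\sum_{\tau_k\le t}\eps_k\Delta_k .
\end{equation}
Here $M$ is a continuous local martingale with $M(0)=0$ and $d\langle M\rangle=\sigma^2(t)\,dt$, and $b,\sigma$ have a.s.\ bounded paths. The set $\Pi=\{(\tau_k,\Delta_k)\}$ is an $\mathcal F_0$-measurable Poisson process with intensity $dt\,m(d\Delta)$, where $m$ is a finite measure on $\mathbb R\setminus\{0\}$. The $\eps_k$ are arbitrary $\{0,1\}$-valued random variables.

Nonexplosive diffusions with locally bounded coefficients have this form. So does a Markov jump process with distinct real states $a_1,\dots,a_q$ and rates $\nu_{ij}$, by thinning; then $m$ is carried by the possible jumps $\{a_j-a_i:\nu_{ij}>0\}$.

Let $F$ be a bounded random variable on the signal space, for instance a function of $x(T)$. For an observation $\OO$ write
\[
\EE(\OO)=E\big(F-E[F\mid\OO]\big)^2 .
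\]
The problem is to find the limit of $\EE(r_n)$ and of $E[F\mid r_n]$.

\begin{theorem}
Assume {\rm(N)} and \eqref{sig}. Suppose that $\kappa_n\to\kappa\in[0,\infty]$, that $\lambda_n\to\lambda<\infty$, and that $m\{\Delta:\kappa\Delta^2=1\}=0$. Let $w,w'$ be standard Brownian motions, independent of each other and of the signal space, and let $[x]$ be the quadratic variation of $x$. Define on $[0,T]$
\begin{align*}
dy&=x\,dt+\beta\,dw,\qquad dz=\sqrt\lambda\,d[x]+dw',\qquad y(0)=z(0)=0,\\
J&=\text{the times and sizes $\Delta$ of those jumps of $x$ for which }\kappa\Delta^2>1 .
\end{align*}
Then $\EE(r_n)\to\EE(y,z,J)$ for every bounded $F$, and $(F,E[F\mid r_n])$ converges in law to $(F,E[F\mid y,z,J])$.
\end{theorem}

A jump is therefore either measured exactly or seen only through $y$. We say that the white-noise filter is \emph{asymptotically optimal} for $x$ if $\EE(r_n)\to\EE(y)$ for every $T$ and every bounded Borel function $F$ of $x(T)$.

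\begin{theorem}
Assume only {\rm(N)}.

{\rm(i)} Let $x$ be a finite-state Markov jump process whose largest possible jump has modulus $\Delta_*>0$. The white-noise filter is asymptotically optimal if $\Delta_*^2\limsup\kappa_n<1$. It is not if $\Delta_*^2\limsup\kappa_n>1$ and every state has positive initial probability. In particular, it is asymptotically optimal for all finite-state Markov signals if and only if $\kappa_n\to0$.

{\rm(ii)} Let $dx=b(x)\,dt+\sigma(x)\,dB$ be a diffusion with bounded Lipschitz coefficients and bounded $x(0)$, such that the process $\sigma^2(x(t))$ is not deterministic. The white-noise filter is asymptotically optimal if and only if $\lambda_n\to0$.
\end{theorem}

Theorem 1 is proved in Sections II--VI and Theorem 2 in Section VII.

\sect{II}{The high-frequency channel}

We take $|F|\le1$. We may also assume that $|x(0)|$, $|b|$, $|\sigma|$ and $\sum\eps_k|\Delta_k|$ are bounded by a constant. Indeed, truncation changes $x$ only on an event of small probability $p$, and so changes every error by at most $4p$. The letter $C$ denotes constants independent of $n$, and bounds are meant for large $n$. The $L^2$ norm in time is $\|\cdot\|$, and $a(D)$ is the filter with transfer function $a(\omega)$.

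Call a sequence $g_n$ \emph{admissible} if the $g_n$ are finite, even, nonnegative, nondecreasing on $[0,\infty)$, and tend to $0$ pointwise. For any such sequence we use the notation \eqref{def}, and put
\[
K_n^\Omega(t)=\frac1\pi\int_1^\Omega f_n(\omega)\cos\omega t\,d\omega,\qquad\text{so that}\quad |K_n^\Omega(t)|\le K_n^\Omega(0)=V_n(\Omega).
\]

\begin{lemma}
Let $g_n$ be admissible.

{\rm(a)} If $\lambda_n$ is bounded, then $f_n\le C|\omega|^{-1/2}$, $\sup f_n\to0$, and $\sup_{\Omega,t}|tK_n^\Omega(t)|\to0$.

{\rm(b)} If $\kappa_n$ is bounded, then $\lambda_n\to0$ and
\[
|K_n^{\Omega'}(t)-K_n^\Omega(t)|\le\frac{C\log(e\Omega)}{\Omega|t|}\qquad(1\le\Omega\le\Omega').
\]

{\rm(c)} As $c$ increases from $0$ to $\infty$, the two indices of $\min(g_n,c)$ are finite and increase continuously from $0$ to $\kappa_n$ and $\lambda_n$.
\end{lemma}

\begin{proof}
For $\omega\ge1$, monotonicity gives
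\[
\frac{g_n(\omega)^2}{3\omega^3}\le2\pi\lambda_n,\qquad
\frac{g_n(\omega)}{2\omega}\le\pi V_n(e\omega)\le2\pi\kappa_n\log(e\omega).
\]
Since $g_n\to0$ locally uniformly, the statements on $f_n$ and $\lambda_n$ follow. On a subinterval of $[u,2u]$, the supremum and the variation of $f_n$ are at most $Cg_n(2u)/u^2$. By partial integration, the integral of $f_n\cos\omega t$ over it is at most $Cg_n(2u)/(u^2|t|)$ in modulus. For (a), sum over $u=2^j$ and use dominated convergence. For (b), sum over $u=2^j\Omega$. Part (c) follows from the integrability of $\omega^{-2}$ and $\omega^{-4}$ and from monotone convergence.
\end{proof}

We shall usually drop the subscript $n$. Let $\xi$ be standard white noise on the line, with law $P_0$. For a path $X$ on $[0,T]$, the \emph{channel} defined by $g$ has output
\begin{equation}\label{chan}
\zeta=f^{1/2}(D)\,dX+\xi .
\end{equation}
This means the family of its restrictions to the bands $|\omega|\le\Omega<\infty$. Applying $f^{1/2}(D)$ to such a restriction gives the smooth process
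\begin{equation}\label{G}
G^\Omega(t)=\int K^\Omega(t-s)\,dX(s)+G_0^\Omega(t),
\end{equation}
where $G_0^\Omega$ is stationary Gaussian with covariance $K^\Omega$. On the band, the likelihood ratio of the path $X$ with respect to $P_0$ is $L(X)=\exp(\int G^\Omega dX-\frac12\iint K^\Omega\,dX\,dX)$, and
\begin{equation}\label{two}
E_0[L(X)L(X')]=\exp\iint K^\Omega(t-s)\,dX(t)\,dX'(s).
\end{equation}
These integrals are defined pathwise, by partial integration.

In Sections III--V the channel is restricted to a band $|\omega|\le\Omega_n$. Here $\Omega_n\to\infty$ is any sequence with $\frac1{2\pi}\int_1^{\Omega_n}f_n^2\to\lambda$, and we write $K,G$ for $K^{\Omega_n},G^{\Omega_n}$. By Parseval's formula and Lemma 1(a),
\begin{equation}\label{conc}
\int K^2\,dt\to2\lambda,\qquad\int_{|t|>\delta}K^2\,dt\to0\quad(\delta>0).
\end{equation}
Let $\mathsf K$ be the operator on $L^2[0,T]$ with kernel $K(t-s)$. Its norm is at most $\sup f_n\to0$, and its Hilbert--Schmidt norm is bounded.

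\sect{III}{The continuous part of the signal}

In this section $M$ is any continuous martingale with $d\langle M\rangle=\sigma^2dt$ and $|\sigma|\le C$.

\begin{lemma}
Let $U(t)=\int K(t-s)\,dM(s)$, $0\le t\le T$. For every bounded deterministic $\phi$, $\int\phi\,U^2dt\to2\lambda\int\phi\,\sigma^2dt$ in probability. For every $c>0$, $\limsup_n E\exp(c\|U\|^2)<\infty$.
\end{lemma}

\begin{proof}
Let $R$ be the kernel of $\mathsf K\phi\mathsf K$. By It\^o's formula,
\[
\int\phi\,U^2dt=\int(K^2*\phi)\,\sigma^2ds+2\iint_{s'<s}R(s,s')\,dM(s')\,dM(s).
\]
The first term converges by \eqref{conc}. The second has variance at most $C\|\mathsf K\|_{\rm op}^2\|\mathsf K\|_{\rm HS}^2\to0$. Next let $\xi'$ be an independent white noise on $[0,T]$. Then
\[
Ee^{c\|U\|^2}=E\exp\Big(\sqrt{2c}\int\mathsf K\xi'\,dM\Big)\le Ee^{cC^2\|\mathsf K\xi'\|^2}=\det(I-2cC^2\mathsf K^2)^{-1/2},
\]
and this is bounded.
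\end{proof}

Let $\widetilde M=\int\sigma\,d\widetilde B$, where $\widetilde B$ is a new independent Brownian motion. Let $\zeta^c$ and $\widetilde\zeta^c$ be the outputs \eqref{chan} for $X=M$ and $X=\widetilde M$.

\begin{lemma}
For every integrable $H$ on the signal space, the signed measures $E[H;\zeta^c\in\cdot\,]$ and $E[H;\widetilde\zeta^c\in\cdot\,]$ differ by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
By approximation in $L^1$ we may take $H$ bounded. Let $(H',M')$ be an independent pair of the same kind, not necessarily with the same law. Put $U=\int K(\cdot-s)\,dM'(s)$. We claim that
\begin{equation}\label{lim}
E\Big[HH'\exp\int U\,dM\Big]\to E\Big[HH'\exp\Big(\lambda\int\sigma^2\sigma'^2dt\Big)\Big].
\end{equation}
Write $\exp\int U\,dM=Z(T)\exp(\frac12\int U^2\sigma^2dt)$. Given the primed pair, $Z$ is an exponential martingale with $dZ=ZU\,dM$ and second moment at most $\exp(C^2\|U\|^2)$. By Lemma 2, $Z(T)$ is bounded in $L^2$. By Lemma 2 and independence, the other factor converges in $L^2$ to $\exp(\lambda\int\sigma^2\sigma'^2)$. So it suffices to show that $Z(T)\to1$ weakly in $L^2$.

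Let $\int\rho\,dt$ be the bracket of $M$ with the martingale $E[H\mid\mathcal F_t]$. Then $E\|\rho\|^2<\infty$, and
\[
E[HH'(Z(T)-1)]=E\Big[H'\int ZU\rho\,dt\Big]=E\Big[H'Z(T)\int U\rho\,dt\Big].
\]
Now $\int U\rho\,dt=\int\mathsf K\rho\,dM'$ has second moment at most $C\|\mathsf K\|_{\rm op}^2E\|\rho\|^2\to0$. Products $HH'$ span a dense subspace of $L^2$, so \eqref{lim} follows.

The two measures in the lemma have $P_0$-densities $E[HL(M)]$ and $E[HL(\widetilde M)]$, the output being held fixed. Expand the squared $L^2(P_0)$ norm of their difference by \eqref{two}. The four terms have the same limit \eqref{lim}, and they cancel.
\end{proof}

For bounded $\phi$ on $[0,T]$ put
\[
Q_n(\phi)=\frac12\int\phi\,\big(G^2-K(0)\big)\,dt,\qquad
\Lambda_n(\phi)=\exp\Big(Q_n(\phi)-\frac\lambda2\|\phi\|^2\Big).
\]
Under $P_0$ we have $Q_n(\phi)=\frac12\sum\mu_i(\xi_i^2-1)$. The $\xi_i$ are independent standard normals, and the $\mu_i$ are the eigenvalues of $A_\phi=f^{1/2}(D)\,\phi\,f^{1/2}(D)$ on the band. They satisfy
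\begin{equation}\label{eig}
\max|\mu_i|\le\sup|\phi|\,\sup f_n\to0,\qquad
\sum\mu_i^2=\int\phi\,(K^2*\phi)\,dt\to2\lambda\|\phi\|^2 .
\end{equation}
Hence the finite-dimensional laws of $Q_n$ converge to those of $\phi\mapsto\sqrt\lambda\int\phi\,dw'$. Also $E_0Q_n(\phi)^2\le\lambda_n\|\phi\|^2$, and $E_0e^{Q_n(\phi)}$ is bounded uniformly over $|\phi|\le C$.

Given the signal, $\widetilde\zeta^c$ is centered Gaussian with covariance $I+A_{\sigma^2}$. Its likelihood ratio $\widetilde L_n$ satisfies
\[
\log\widetilde L_n=\frac12\sum\Big(\frac{\mu_i\xi_i^2}{1+\mu_i}-\log(1+\mu_i)\Big)=Q_n(\sigma^2)-\frac14\sum\mu_i^2+o_P(1),
\]
and $E_0\widetilde L_n^2=\prod(1-\mu_i^2)^{-1/2}$ is bounded. Therefore
\begin{equation}\label{lan}
\widetilde L_n-\Lambda_n(\sigma^2)\to0\qquad\text{in }L^1(P\otimes P_0).
\end{equation}

\sect{IV}{The jumps below the threshold}

Let $k_t=f^{1/2}(D)\delta_t$, restricted to the band, be the response of the channel to a unit jump at time $t$. Its energy $K(0)$ may tend to infinity. A small jump is nevertheless hidden when its time is unknown.

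\begin{lemma}
Let $\kappa<\infty$, let $\kappa\Delta_j^2<1$ for $j=1,\dots,p$, and let $\phi\in L^1([0,T]^p)$. Then, in total variation,
\[
\int\phi(t_1,\dots,t_p)\Big({\rm Law}\big(\xi+\textstyle\sum_j\Delta_jk_{t_j}\big)-P_0\Big)\,dt_1\cdots dt_p\to0 .
\]
\end{lemma}

\begin{proof}
By density we may take $\phi$ to be the indicator of a product of intervals. Convolution with a probability measure does not increase total variation, so the jumps can then be removed one at a time. Put
\[
L^\Omega(t)=\exp\big(\Delta G^\Omega(t)-\tfrac12\Delta^2V(\Omega)\big),\qquad L=L^{\Omega_n}.
\]
We must show that $\int_IL\,dt\to|I|$ in $L^1(P_0)$, for an interval $I$ and for $\Delta\ne0$ with $\kappa\Delta^2<1$.

Choose $\alpha>0$ such that $\gamma=(1+\alpha)(\kappa\Delta^2+2\alpha)<1$. Let $B_t$ be the event
\[
\Delta G^\Omega(t)\le\Delta^2V(\Omega)+\alpha\log(e\Omega)\qquad\text{for all }1\le\Omega\le\Omega_n .
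\]
Under the measure $L(t)P_0$, the process $\Omega\mapsto G^\Omega(t)-\Delta V(\Omega)$ is a Brownian motion run with the clock $V(\Omega)$. The maximal inequality on each range $[e^{j-1},e^j]$ gives
\[
E_0[L(t);B_t^c]\le\sum_{j\ge1}\exp\Big(-\frac{\alpha^2j^2}{2\Delta^2V_n(e^j)}\Big).
\]
This tends to $0$, because $V_n(e^j)\le Cj$ and $V_n(e^j)\to0$ for each $j$. So $W=\int_IL(t)1_{B_t}dt$ differs from $\int_IL\,dt$ by $o(1)$ in $L^1$, and $E_0W\to|I|$. It remains to show that $\limsup E_0W^2\le|I|^2$.

Let $u=|t-s|>0$. By \eqref{two} and Lemma 1(a),
\[
E_0[L(t)L(s);B_t\cap B_s]\le e^{\Delta^2K(u)}\to1,
\]
uniformly for $u\ge1/e$. For $u<1/e$ take $\Omega=\min(u^{-1-\alpha},\Omega_n)$. On $B_t$,
\[
L^\Omega(t)\le e^\alpha\,\Omega^{\kappa_n\Delta^2+\alpha}\le Cu^{-\gamma}.
\]
The frequencies above $\Omega$ are independent of those below, and $E_0L^\Omega(s)=1$. Hence, by Lemma 1(b),
\[
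E_0[L(t)L(s);B_t]\le Cu^{-\gamma}\exp\big(\Delta^2(K-K^\Omega)(u)\big)\le Cu^{-\gamma}.
\]
This bound is integrable over $I\times I$, and the reverse Fatou lemma completes the proof.
\end{proof}

\sect{V}{The lower bound on the error}

We prove that $\liminf\EE(r_n)\ge\EE(y,z,J)$. Write $\OO_n\approx\OO_n'$ if, for every bounded $H$ on the signal space, $E[H;\OO_n\in\cdot\,]$ and $E[H;\OO'_n\in\cdot\,]$ differ by $o(1)$ in total variation. This relation is preserved when one map, which may depend on $n$, is applied to both sides. Taking $H=1$ and $H=F$ shows that it implies $\EE(\OO_n)-\EE(\OO_n')\to0$.

Fix $\delta>0$. Extend $x$ to a function $\bar x$ on the line by joining it linearly to $0$ over $[-\delta,0]$ and $[T,T+\delta]$. Consider two observations on the whole line, with independent noises:
\[
Y=\bar x+\beta\dot w,\qquad Y_1=g^{1/2}(D)\bar x+\xi .
\]
Since $S(\beta^{-2}+g)=1$, the process $\beta^{-2}S(D)Y+(Sg^{1/2})(D)Y_1$ is $\bar x$ plus a noise with spectrum $S$. Hence $\EE(r_n)\ge\EE(Y,Y_1)$. By martingale convergence we may restrict $Y_1$ to a band $|\omega|\le\Omega_n$, as in Section II, at a cost of at most $1/n$.

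Apply to $Y_1$ the unitary filter $i\,{\rm sgn}\,\omega$. On $|\omega|\ge1$ its signal part becomes $f^{1/2}(D)\,d\bar x$. The drift and the two linear pieces contribute a fixed $L^2$ function to $d\bar x$, so their energy at the output is $O(\sup f_n)$. The signal energy on $|\omega|<1$ is at most $g_n(1)\|\bar x\|^2$. Both tend to $0$ a.s., so these terms are negligible in total variation. Adding $J$ to the observation, we obtain
\begin{equation}\label{red}
\EE(r_n)\ge\EE\Big(Y,\,J,\,\zeta^c+\sum\eps_j\Delta_jk_{\tau_j}\Big)-o(1).
\end{equation}
The jumps listed in $J$ can be subtracted from the last entry. So we may restrict the sum to $\kappa\Delta_j^2<1$.

Given the signal, $Y$ has a density $\ell_Y$ with respect to the law of $\beta\dot w$. Since $\Pi$ is $\mathcal F_0$-measurable, $M$ remains a martingale with the same bracket under almost every conditional law given $\Pi$. Fix values of $\Pi$, of $Y$ and of the finite vector $\eps=(\eps_j)$. Apply Lemma 3 under that conditional law, with $H$ multiplied by $\ell_Y$ and by the indicator of the value of $\eps$. Dominated convergence gives
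\begin{equation}\label{dec}
(\Pi,\eps,Y,\zeta^c)\approx(\Pi,\eps,Y,\widetilde\zeta^c).
\end{equation}

\emph{Case 1: $\kappa<\infty$.} Then $\lambda=0$ by Lemma 1(b), so $\widetilde L_n\to1$ in $L^1$ by \eqref{lan}. By \eqref{dec}, we may replace $\zeta^c$ by $\xi$ in \eqref{red}. Condition on the points of $\Pi$ with $\kappa\Delta^2>1$, and on the number and sizes of the other points, taken in random order. The times of those other points are independent and uniform. Fix values of $Y$ and $\eps$ and weight $H$ as before. The conditional expectation of the weighted $H$, given those times, is an integrable function of them. Lemma 4 and dominated convergence give
\[
\Big(Y,J,\xi+\sum\eps_j\Delta_jk_{\tau_j}\Big)\approx(Y,J,\xi).
\]
Thus $\liminf\EE(r_n)\ge\EE(Y,J)=\EE(Y,z,J)$.

\emph{Case 2: $\kappa=\infty$.} The sum is empty, so $\EE(r_n)\ge\EE(Y,J,\widetilde\zeta^c)-o(1)$. By Bayes' formula the last error equals $EF^2-\mathcal R(\widetilde L_n)$, where
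\[
\mathcal R(L)=E\,\frac{E[FL\mid Y,J,\xi]^2}{E[L\mid Y,J,\xi]}
\]
and $\xi$ is independent of everything else. The function $u^2/v$ is Lipschitz on $|u|\le v$, so $|\mathcal R(L)-\mathcal R(L')|\le3E|L-L'|$ for positive $L,L'$.

Let $\phi_d$ be obtained by averaging $\sigma^2$ over each of $d$ equal subintervals $I_j$ of $[0,T]$. By \eqref{lan} and the moment bounds that follow \eqref{eig},
\[
\lim_{d\to\infty}\limsup_{n\to\infty}E|\widetilde L_n-\Lambda_n(\phi_d)|=0 .
\]
Now $\mathcal R(\Lambda_n(\phi_d))$ is the expectation of a fixed continuous function, of at most exponential growth, of $(Q_n(1_{I_j}))_{j\le d}$. It therefore converges to the same expression with $Q_n(\phi)$ replaced by $\sqrt\lambda\int\phi\,dw'$ and $\xi$ by $w'$. As $d\to\infty$, the resulting likelihood ratio converges in $L^1$ to
\[
\exp\Big(\sqrt\lambda\int\sigma^2dw'-\frac\lambda2\int\sigma^4dt\Big).
\]
This is the likelihood ratio of $z$ after its jumps, which are known from $J$, have been removed. Again $\liminf\EE(r_n)\ge\EE(Y,z,J)$.

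Finally, the energy of $\bar x$ outside $[0,T]$ tends to $0$ a.s.\ as $\delta\to0$. Hence $\EE(Y,z,J)\to\EE(y,z,J)$, which is the required bound.

\sect{VI}{A filter that attains the bound}

We first obtain a slightly weaker channel from the observation on $[0,T]$ alone. For $0<\eta<\frac12$ put
\[
g_n'(\omega)=(1-\eta)\,g_n((1-\eta)\omega).
\]
This sequence is admissible. A change of variables, together with $V_n\to0$ on bounded sets, shows that its indices converge to $\kappa'=(1-\eta)^2\kappa$ and $\lambda'=(1-\eta)^5\lambda$.

\begin{lemma}
Let $\chi\in C_c^\infty(0,T)$, $0\le\chi\le1$, and let $g_n''\le g_n'$ be admissible. For large $n$, the output \eqref{chan} of the channel defined by $g''_n$, with input $X=\chi x$, can be produced from $r_n$ by linear operations and the addition of independent Gaussian noise.
\end{lemma}

\begin{proof}
By monotonicity, $S(\omega)=\int1_{\{|\omega|\le u\}}\,\mu(du)$ a.e., for a measure $\mu$ on $[0,\infty]$ of mass at most $\beta^2$. Let $\mathsf P_u$ be the projection on the band $|\omega|\le u$, and let $u'=u/(1-\eta)$. Then
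\[
\|\mathsf P_u(\chi\phi)\|\le\|\mathsf P_{u'}\phi\|+\|\mathsf P_u\,\chi\,(I-\mathsf P_{u'})\phi\| .
\]
In the frequency domain the last operator has kernel $\hat\chi(\omega-\omega')/2\pi$, restricted to a subset of $\{|\omega|\le(1-\eta)|\omega'|\}$. On this region $(1+|\omega'|)^2\hat\chi(\omega-\omega')$ is square integrable. So the last term is at most $C\|(1+|D|)^{-2}\phi\|$, uniformly in $u$. Minkowski's inequality in $L^2(\mu)$ gives
\[
\big(E\,N_n(\chi\phi)^2\big)^{1/2}\le\|S^{1/2}((1-\eta)D)\,\phi\|+C\|(1+|D|)^{-2}\phi\| .
\]
Take $\phi=(g'')^{1/2}(D)\phi_0$ with $\phi_0$ band-limited. Since $Sg\le1$, and by Lemma 1(a), the right side is at most $(\sqrt{1-\eta}+o(1))\|\phi_0\|$. Thus the noise in $(g'')^{1/2}(D)(\chi r_n)$ has covariance at most $I$. Apply the filter $i\,{\rm sgn}\,\omega\;1_{\{|\omega|\ge1\}}$, and add independent noise to bring the covariance up to $I$.
\end{proof}

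Let $J_{\theta,\delta}$ be the time-ordered list of the jumps of $x$ in $(\delta,T-\delta)$ with modulus greater than $\theta$. By martingale convergence, $E[F\mid y,z,J]$ can be approximated in $L^2$, as closely as we wish, by
\begin{equation}\label{Phi}
\Phi\Big(\big(\textstyle\int\phi_i\,dy\big)_{i\le d},\ \big(\int\phi_i\,dz\big)_{i\le d},\ J_{\theta,\delta}\Big).
\end{equation}
Here $\Phi$ is bounded and continuous, $\phi_i\in C_c^\infty(\delta,T-\delta)$, $\kappa\theta^2>1$ and $m\{|\Delta|=\theta\}=0$. We omit $z$ if $\lambda=0$, and $J_{\theta,\delta}$ if $\kappa=0$. Take $\eta$ so small that $\kappa'\theta^2>1$, and that the approximation persists when $\lambda$ is replaced by $\lambda'$ in $z$. Take $\chi=1$ on $[\delta,T-\delta]$.

We construct statistics of $r_n$ that converge in law, jointly with $F$, to the arguments of \eqref{Phi}. For the first group we take $r_n(\phi_i)$.

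\medskip
\emph{The square-law detector.} Use the channel defined by $g'$, on a band chosen as in Section II, and form $Q_n(\phi_i)$. Write \eqref{G} as $G=U+G_0$, and split $U$ according to the three parts of $dX$.

The drift part tends to $0$ in $L^2$. By Lemma 2, the square of the martingale part converges in probability, weakly as a measure, to $2\lambda'\chi^2\sigma^2dt$. By \eqref{conc}, a jump $\Delta$ at $\tau$ gives a term whose square converges to $2\lambda'\Delta^2\delta_\tau$. These limit measures are mutually singular, so the cross terms vanish by the Schwarz inequality. Hence $\frac12\int\phi_iU^2dt\to\lambda'\int\phi_i\,d[x]$ in probability. Given the signal, $\int\phi_iUG_0\,dt$ has variance $o(1)\|\phi_iU\|^2$. Thus
\[
Q_n(\phi_i)=\lambda'\int\phi_i\,d[x]+\frac12\int\phi_i\,(G_0^2-K(0))\,dt+o_P(1).
\]

The middle terms are quadratic forms, and the $N_n(\phi_i)$ are linear forms, in one Gaussian family independent of the signal. By \eqref{eig}, the eigenvalues of any linear combination of the quadratic forms tend to $0$ uniformly. Diagonalizing it shows that the joint characteristic function converges to that of $\sqrt{\lambda'}\int\phi_i\,dw'$ and $\beta\int\phi_i\,dw$, with $w,w'$ independent. So the statistics $Q_n(\phi_i)/\sqrt{\lambda'}$ supply the second group.

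\medskip
\emph{The jump detector.} We estimate $J_{\theta,\delta}$ consistently. Choose $0<\theta_0<\theta$ with $\kappa'\theta_0^2>1$. By Lemma 1(c), choose $c_n$ so that $g_n''=\min(g_n',c_n)$ has first index exactly $\theta_0^{-2}$. All notation now refers to this channel. For each $n$ the function $V$ is bounded, so the supremum in \eqref{def} is attained at some $\Omega_1$. Since $V_n\to0$ on bounded sets, $\Omega_1\to\infty$. Put
\[
v=V(\Omega_1)=2\theta_0^{-2}\log\Omega_1 .
\]
Let $D_k=\chi(\tau_k)\eps_k\Delta_k$ be the jumps of $X$. By Lemma 1(b), $\sup_\Omega\|K^\Omega\|\to0$. So, uniformly in $t$ and $\Omega$,
\[
G^\Omega(t)=\sum_kD_kK^\Omega(t-\tau_k)+R^\Omega(t)+o(1),
\]
where $R^\Omega$ is the sum of the noise and the martingale part. Given $\Pi$, the variable $R^\Omega(t)$ is subgaussian with variance parameter $V(\Omega)+o(1)$. Its derivative in $t$ is subgaussian with $\Omega^2$ times that parameter.

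Fix $\gamma>0$ and take a grid of mesh $\Omega_1^{-1-\gamma}$ in $[0,T]$. By the union bound, with probability tending to one, $|R^{\Omega_1}|\le\sqrt{2(1+2\gamma)v\log\Omega_1}$ on the grid. By H\"older's inequality applied to the derivative, the oscillation between grid points is uniformly $O_P(\Omega_1^{1-(1+\gamma)(1-1/p)}\sqrt v)$. This tends to $0$ for large $p$. Since $\gamma$ is arbitrary,
\begin{equation}\label{sup}
\sup_{[0,T]}|R^{\Omega_1}|\le(\theta_0+o_P(1))\,v .
\end{equation}

Let $\alpha=(\theta-\theta_0)/4$, and call $t\in[0,T]$ an \emph{alarm} if $|G^{\Omega_1}(t)|\ge(\theta_0+3\alpha)v$. Let $C_0>\alpha$ be a bound for $\sum|D_k|$, and define $\Omega_0<\Omega_1$ by $V(\Omega_0)=\alpha v/C_0$. Then $\Omega_0\to\infty$. By Lemma 1(b) there is a constant $A$ such that
\[
|K^{\Omega_1}(t)|\le V(\Omega_0)+\frac{C\log(e\Omega_1)}{A}\le\frac{2\alpha v}{C_0}\qquad\text{for }|t|\ge h:=A/\Omega_0 .
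\]
By \eqref{sup}, with probability tending to one, every alarm lies within $h$ of some $\tau_k$. By Lemma 1(a), $G^{\Omega_1}(\tau_k)=D_kv+O_P(\sqrt v)$. So, with probability tending to one, every $\tau_k$ with $|D_k|>\theta$ is an alarm.

To measure the jumps we use the band $2\Omega_0$. Put $v_0=V(2\Omega_0)$; then $\alpha v/C_0\le v_0\le Cv$. Since $h\Omega_0$ is constant, integrating the derivative shows that $R^{2\Omega_0}$ is uniformly $O_P(\sqrt v)$ on $|t-\tau_k|\le2h$. Hence, uniformly on this interval,
\begin{equation}\label{size}
G^{2\Omega_0}(t)/v_0=D_k\,K^{2\Omega_0}(t-\tau_k)/v_0+o_P(1).
\end{equation}
The function $K^{2\Omega_0}/v_0$ has its maximum $1$ at $0$. We check that it stays away from $-1$. The constant $c_0=\inf_s\int_1^2(1+\cos s\omega)\,\omega^{-2}d\omega$ is positive. For $1\le u\le\Omega_0$,
\[
\int_u^{2\Omega_0}\frac{1+\cos\omega t}{\omega^2}\,d\omega\ge\frac{c_0}u\ge c_0\int_u^{\Omega_0}\frac{d\omega}{\omega^2}.
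\]
On $[1,\infty)$ the function $g''$ is a positive mixture of the indicators of $[u,\infty)$. So $v_0+K^{2\Omega_0}(t)\ge c_0V(\Omega_0)\ge v_0/C$.

Now group the alarms that lie within $2h$ of each other, and pick one alarm $t_0$ from each group. Attach to it the value of largest modulus of $G^{2\Omega_0}/v_0$ on $|t-t_0|\le h$. This interval contains the corresponding $\tau_k$. By \eqref{size}, the value converges in probability to $D_k$, with the correct sign. Keep the pairs with time in $(\delta,T-\delta)$ and modulus greater than $\theta$. The resulting list converges in probability to $J_{\theta,\delta}$.

\medskip
Let $\Phi_n$ be \eqref{Phi} evaluated at these statistics. The added noise is independent of $(F,r_n)$, so
\[
E(F-\Phi_n)^2=\EE(r_n)+E\big(\Phi_n-E[F\mid r_n]\big)^2 .
\]
The limit of the left side can be made arbitrarily close to $\EE(y,z,J)$. Together with Section V, this gives $\EE(r_n)\to\EE(y,z,J)$. It also shows that the last term can be made arbitrarily small, which gives the convergence in law. Theorem 1 is proved.

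\sect{VII}{The stochastic differential equations for the limit filter}

Let $x$ be a finite-state Markov jump process with initial law $p_j(0)$, and put $\nu_j=\sum_{i\ne j}\nu_{ji}$. In the situation of Theorem 1, the observation $z$ adds nothing, because either $\lambda=0$ or $J$ contains all the jumps. The limit filter is $p_j=\psi_j/\sum_i\psi_i$, where $\psi_j(0)=p_j(0)$ and, between the jumps listed in $J$,
\begin{equation}\label{zak}
d\psi_j=\Big(-\nu_j\psi_j+\sum_{i\ne j:\ \kappa(a_j-a_i)^2<1}\nu_{ij}\psi_i\Big)dt+\frac{a_j\psi_j}{\beta^2}\,dy .
\end{equation}
At a listed jump $(\tau,\Delta)$,
\begin{equation}\label{reset}
\psi_j(\tau)=\sum_{i:\ a_j-a_i=\Delta}\nu_{ij}\,\psi_i(\tau-).
\end{equation}
Indeed, a path through the states $i_0,i_1,\dots$, with holding times $t_0,t_1,\dots$, has density $p_{i_0}(0)\prod\nu_{i_{k-1}i_k}\prod e^{-\nu_{i_k}t_k}$ in its jump times. Multiply this by the likelihood ratio of $y$, and integrate over the paths with the given $J$ and final state $j$. The result is the series solution of \eqref{zak} and \eqref{reset}.

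For $\kappa=0$ this is the equation of \cite{Z}. The substitution $\psi_j=e^{a_jy/\beta^2}\Gamma_j$ turns \eqref{zak} into the ordinary differential equation
\begin{equation}\label{ode}
\dot\Gamma_j=-\Big(\nu_j+\frac{a_j^2}{2\beta^2}\Big)\Gamma_j+\sum_i\nu_{ij}\,e^{(a_i-a_j)y/\beta^2}\,\Gamma_i ,
\end{equation}
with the same range of summation. Its solution is continuous in $y$ for the uniform norm. The processes $\int_0^tr_n$ converge in law to $y$ in that norm, since their Gaussian parts have increments of variance at most $\beta^2|t-s|$. So the error of the white-noise filter fed with $r_n$ always tends to $\EE(y)$. This is the reason for the definition of asymptotic optimality in Section I.

For a diffusion with generator $\mathcal L$, the limit is a standard filtering problem with two observations. The equation of \cite{Z69} for the unnormalized conditional law, taken in the weak sense, gains one term:
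\[
d\psi=\mathcal L^*\psi\,dt+\beta^{-2}x\,\psi\,dy+\sqrt\lambda\,\sigma^2(x)\,\psi\,dz .
\]

\begin{proof}[Proof of Theorem 2]
The positive statements follow by applying Theorem 1 along subsequences; in (i), $\lambda=0$ by Lemma 1(b). For the negative statements, note that replacing $g_n$ by $\min(g_n,c_n)$ amounts to adding independent noise, which cannot lower the error. By Lemma 1(c), after passing to a subsequence, we may assume the following. In (i), $\kappa_n=\kappa$ is finite, $\kappa\Delta_*^2>1$, and no possible jump has $\kappa\Delta^2=1$. In (ii), $\lambda_n=\lambda\in(0,\infty)$, so that $\kappa_n\to\infty$. By Theorem 1 it then suffices to show that the limit filter differs from the white-noise filter.

(i) Let $\Delta$ be a possible jump of modulus $\Delta_*$. Let $a_j$ be the lowest state if $\Delta>0$, and the highest if $\Delta<0$. For every small $\delta>0$, the following event has positive probability: $\sup|y|\le1$, and $x$ makes a single jump, of size $\Delta$, in $(T-\delta,T)$. On this event the coefficients of \eqref{ode} are bounded. So the white-noise filter gives $p_j(T)\ge c>0$, with $c$ independent of $\delta$. In the limit filter, \eqref{reset} sets $\psi_j$ to $0$, and so $p_j(T)\le C\delta$. The two differ for small $\delta$.

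(ii) Suppose that for each $t$ the two filters are a.s.\ the same measure $\pi_t$. Let $\phi\in C_c^2(\mathbb R)$, and compute the quadratic variation of $\pi_t(\phi)$ from each of the two filtering equations \cite{FKK}. The rates are
\[
\beta^{-2}\,{\rm Cov}_{\pi_t}(\phi,x)^2\qquad\text{and}\qquad
\beta^{-2}\,{\rm Cov}_{\pi_t}(\phi,x)^2+\lambda\,{\rm Cov}_{\pi_t}(\phi,\sigma^2)^2 .
\]
Using a countable dense family of $\phi$, we find that for a.e.\ $t$, almost surely, $\sigma^2$ is constant $\pi_t$-a.e. By Bayes' formula, $\pi_t$ is equivalent to the law of $x(t)$. So $\sigma^2(x(t))$ is deterministic for a.e.\ $t$, and by continuity for all $t$. This contradicts the hypothesis.
\end{proof}

\sect{VIII}{Example -- RC noise and the telegraph signal}

Take RC noise with cutoff frequency $\omega_c$, whose spectrum levels off at a floor beyond the frequency $\omega_f$:
\[
S(\omega)=\frac{\beta^2}{1+\min(|\omega|,\omega_f)^2/\omega_c^2},\qquad\omega_c,\ \omega_f\to\infty .
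\]
Direct integration gives
\[
\kappa_n\sim\frac{\omega_f}{\pi\beta^2\omega_c^2\log\omega_f},\qquad
\lambda_n\sim\frac{2\,\omega_f}{3\pi\beta^4\omega_c^4}.
\]
Let $x$ switch between $\pm1$ at rate $\nu$, and let $\omega_f=c\,\omega_c^2\log\omega_c$. Then $\kappa=c/(2\pi\beta^2)$ and $\Delta^2=4$, so there are two cases.

\emph{Case 1: $c<\pi\beta^2/2$.} The white-noise filter, whose circuit is drawn in \cite[Section V]{Z}, is asymptotically optimal. Its error for $F=x(T)$ stays bounded away from $0$ as $T\to\infty$, since this is so even when $x(T-1)$ is known.

\emph{Case 2: $c>\pi\beta^2/2$.} All the jumps are seen, and only a sign can remain unknown. Correlating $y$ with the known waveform shows that the limiting optimal error is at most $2e^{-T/2\beta^2}$.

For a diffusion as in Theorem 2(ii), the white-noise filter remains asymptotically optimal exactly as long as $\omega_f/\omega_c^4\to0$.

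For a spectrum with no floor, $S=\beta^2/(1+|\omega/\omega_c|^p)$ with $p>0$, we have $\kappa_n\to0$ exactly when $p\le1$, and $\lambda_n\to0$ exactly when $p<3/2$.

\sect{IX}{Remarks}

The white-noise filter for jump processes is due to Wonham \cite{W}. Its linear form, and its realization by means of the Wong--Zakai correction \cite{WZ}, are in \cite{Z}. (The correction $a_j^2/2\beta^2$ is printed there with the sign opposite to that in \eqref{ode}.) Those results describe how a given filter responds to physical noise. Kushner and Runggaldier \cite{KR} proved near-optimality under wide-band noise against a restricted class of competing filters. Goggin \cite{Go} gave sufficient conditions, in terms of likelihood ratios, for conditional expectations to converge. Liptser and Zeitouni \cite{LZ} studied the gain from nonlinear preprocessing when the noise is not Gaussian. Here all filters compete, and the conditions are read from the spectrum. I have not found the limit in Theorem 1, or the criteria in Theorem 2, in the literature.

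Several ideas in the proofs come from elsewhere. That the tail of a spectrum can make detection perfect goes back to Slepian \cite{Sl}. For a logarithmic kernel, the threshold in Lemma 4 is Kahane's threshold for multiplicative chaos \cite{Ka}. Its interpretation through random shifts is developed by Shamov \cite{Sh}. The truncation in the proof of that lemma is adapted from Berestycki \cite{Be}. The supremum over scales in $\kappa_n$ has its counterpart in the generalized random energy model \cite{DG}.

Expansions like \eqref{lan}, for a volatility observed in noise, are in Gloter and Jacod \cite{GJ} and Rei\ss\ \cite{Re}. Lemma 3 is what allows the volatility here to depend on the martingale itself; the limit \eqref{lim} is a form of stable convergence, as in Jacod \cite{Ja}. The exponent $3/2$ in Section VIII reflects the same Hilbert--Schmidt condition as Cheridito's theorem on mixed fractional Brownian motion \cite{Ch}.

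Under (N), two cases are left open. The first is that of jumps of exactly the critical size $\kappa^{-1/2}$. The second is $\lambda_n\to\infty$. In that case Lemma 1(c) and Theorem 1 show that $\limsup\EE(r_n)$ is at most the error obtained from $y$, $[x]$ and all the jumps, but we do not identify the limit. Nothing is claimed about non-monotone spectra, non-Gaussian noise, or rates of convergence.

\end{document}
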